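# Oracle-optimal exposure thresholds for the Horvitz–Thompson estimator in network experiments with unbounded degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes depend on neighbors' treatments, the average treatment effect is often estimated from the units that share their treatment with at least an $h$-fraction of their neighbors. Thiyageswaran, McCormick and Brennan choose $h$ from the data. On bounded-degree graphs, they bound the probability of missing the threshold that is optimal for a linear approximation of the outcomes. We remove the degree bound, the linear approximation, and the need for a gap between thresholds.

Consider unit-level Bernoulli randomization on any graph with degrees between $d$ and $D$, where $d/\log D$ is large. For positive outcomes with a smooth monotone dose-response, we select a threshold whose true mean squared error is within a factor $1+O(\sqrt{\log D/d})$ of the best, with probability at least $1-e^{-D^2}$. There is no additive remainder, and the bound is uniform in the population size and the strength of interference. A matching lower bound shows that the rate is optimal. A randomized version of the rule also has leading constant one when the same data are used to select and to estimate.

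## 1 Introduction

In a network experiment, a unit's outcome may respond to its neighbors' treatments. The effect of treating everyone can be estimated without bias from the units whose neighborhoods are entirely treated or entirely untreated. Such units are exponentially rare in the degree. A fractional threshold admits more units, which lowers the variance and introduces bias. The best compromise depends on the unknown dose-response.

Thiyageswaran, McCormick and Brennan [1] proposed AdaThresh, which minimizes an estimate of the mean squared error (MSE) over thresholds. Their Theorem 1 bounds the probability of missing the minimizer of a surrogate MSE, in which the bias comes from the best linear fit. Their Corollary 1 passes to the true MSE when the dose-response is nearly linear. Both require bounded degrees, and both bounds tend to zero only if the gap between MSE values is much larger than $1/n$. We show that in this regime the optimal threshold is eventually $h=1$. A theory for other optimal thresholds must therefore allow growing degrees or much smaller gaps.

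Our contribution is a selection rule that allows both.

- Theorem 1 compares the true MSE of the selected threshold with the best MSE, with leading constant one.
- Theorem 2 shows that the second-order term is optimal, jointly in the degree and the confidence level.
- Theorem 3 bounds the MSE of the final estimator, including the effect of selection.

These theorems assume positive outcomes and a smooth monotone dose-response. For bounded degrees we also sharpen the bound for AdaThresh itself, without those assumptions (Proposition 1).

### 1.1 Related Works

The closest work is [1]; our comparisons and theorem numbers refer to its arXiv text. The exposure mapping framework is developed in [2]. Ugander et al. [3] study fractional exposure and show that, for positive outcomes, the variance under full exposure can be exponential in the degree. Eckles et al. [4] use monotonicity to compare biases.

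Lepski's method [5] is used for off-policy evaluation in [6] and for choosing an interference radius in [7]. The inequality in [6] controls the error by a constant multiple of a bias bound plus a confidence width. In general, adapting to an unknown bias in a scalar problem has an unavoidable multiplicative cost [8, 9]. In our problem this cost vanishes as the degree grows.

Sullivan et al. [10] obtain asymptotically optimal combinations of unbiased estimators, under a linear exposure model with independent components. Worst-case risk under interference is studied in [11, 12]. Our benchmark is the best threshold for the actual potential outcomes.

We borrow several ideas. Our first stage compares differences of estimators with a noise level, as in [5]. The use of local slopes is suggested in the discussion of [1]. Our concentration argument follows the approach to read-$k$ families in [13, 14]. The randomization in Theorem 3 is the exponential mechanism [15], used to control selection effects in the spirit of [16].

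### 1.2 Notation

The graph is simple and undirected, with $n$ units and degrees $1\le d\le d_i\le D$, where $D\ge3$. We write $i\sim j$ when the closed neighborhoods of $i$ and $j$ intersect, including when $i=j$. Each $i$ has at most $D^2+1$ such $j$. Unless stated otherwise, positive constants $c,C$ depend only on the treatment probability $p$ and on the numbers $a,L$ in Assumptions 1 and 2.

## 2 Setup

We use the finite population model of [1]. Treatments $Z_i$ are independent Bernoulli$(p)$ with $0<p<1$, and $e_i$ is the fraction of treated neighbors of $i$. The outcomes and the estimand are
$$Y_i=\alpha+\psi(Z_i,e_i)+\epsilon_i,\qquad \tau=\psi(1,1)-\psi(0,0),$$
where the $\epsilon_i$ are arbitrary fixed numbers.

To handle both arms together, put $p_1=p$, $p_0=1-p$, $r=\min(p_0,p_1)$, $x_i^1=e_i$ and $x_i^0=1-e_i$. Define
$$\phi_1(x)=\alpha+\psi(1,x),\qquad \phi_0(x)=\alpha+\psi(0,1-x),\qquad y_i^z(x)=\phi_z(x)+\epsilon_i .$$
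Then $Y_i=y_i^z(x_i^z)$ when $Z_i=z$. Let $\pi_i^z(h)=\mathbb P(Z_i=z,\ x_i^z\ge h)$. The Horvitz–Thompson estimator at threshold $h$ is
$$\hat\tau_h=\frac1n\sum_iw_i(h)Y_i,\qquad w_i=w_i^1-w_i^0,\qquad w_i^z(h)=\frac{\mathbf 1\{Z_i=z,\ x_i^z\ge h\}}{\pi_i^z(h)}.$$

Write $b(h)$ for its absolute bias, $v(h)$ for its variance, and $M(h)=b(h)^2+v(h)$. Let $H=\{k/d_i:0\le k\le d_i,\ i\le n\}$, so that $|H|\le D^2$. Rounding $h$ up to $H$ does not change the estimator. Let $h^*\in H$ minimize $M$, and put $M^*=M(h^*)$. We also use the known quantities
$$g_z(h)=\frac1n\sum_i\mathbb E[w_i^z(h)(1-x_i^z)],\qquad \omega_i(h)=\sum_z\frac1{\pi_i^z(h)},\qquad W(h)=\frac1{n^2}\sum_i\omega_i(h).$$

### 2.1 Examples: Tradeoffs at bounded and growing degree

AdaThresh minimizes $(\hat\gamma_{\rm lin}\hat g(h))^2+\hat v_{\rm AS}(h)$. Here $\hat\gamma_{\rm lin}$ is the least-squares slope on exposure, $\hat g(h)=n^{-1}\sum_{i,z}w_i^z(h)(1-x_i^z)$, and $\hat v_{\rm AS}$ is the variance estimator of [2]. Its target $h_{\rm lin}$ minimizes
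$$M_{\rm lin}=\gamma_{\rm lin}^2(g_0+g_1)^2+v,$$
where $\gamma_{\rm lin}$ is the population slope. Let $\Delta_n$ be the gap between the best and second-best thresholds for $M_{\rm lin}$. It is at least the gap used in [1].

**Proposition 1 (Bounded degree).** *Suppose degrees and outcomes are bounded. Let the design be Bernoulli$(p)$ on units or on clusters of bounded size. Suppose the population Gram matrix of the regressors has eigenvalues bounded below, as it does under unit-level randomization. Then, with constants depending on these bounds and $p$:*

1. *If $n\Delta_n>C$, then $h_{\rm lin}=1$.*
2. *AdaThresh misses $h_{\rm lin}$ with probability at most $Ce^{-cn\Delta_n}$.*

Up to constants, part 2 keeps only the first of the three exponential terms in [1, Theorem 1]. Part 1 shows that whenever this bound tends to zero, the fixed choice $h=1$ is eventually optimal. Growing degrees change this.

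**Proposition 2 (An interior optimum).** *Take disjoint cliques of size $d+1$, with $p=1/2$ and $n\asymp d^{5/2}2^d$. Let $\psi(z,e)=\beta z+\theta e$ with fixed $\theta\ne0$, and let outcomes lie in $[a,1]$ with $a>0$. As $d\to\infty$, eventually $h^*=1-1/d$, and every other threshold in $H$ has MSE at least $(4-o(1))M^*$.*

## 3 Estimating the change in bias and variance

Above $h=r$, a small decrease in the threshold divides $W(h)$ by a large power of the degree. Unless $h$ is close to one, this barely changes the bias in relative terms. A conservative test is therefore enough for most thresholds. Near one, we need bias and variance estimates with small relative error, and we obtain them from more common exposures.

Fix $K\ge D$, which sets the confidence level, and $U\in[1,2]$. The defaults are $K=D$ and $U=1$. Put
$$\rho=\sqrt{\frac{\log K}{d}},\qquad \bar h=\min\{h\in H:h\ge1-\rho\},\qquad \sigma(h)=K^5\sqrt{W(h)}.$$

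**Stage 1.** For $h\in H$ with $h\le\bar h$, let $I(h)=\{i:\omega_i(h)\le KnW(h)\}$ and
$$\hat G(h)=\frac1n\sum_{i\in I(h)}\{w_i(h)-w_i(0)\}Y_i .$$
Its absolute value estimates the bias reduction $G(h)=b(0)-b(h)$. We *accept* $h$ if $\sigma(h)\le1$ and $|\hat G(h)|\ge U\sigma(h)$, and *reject* it otherwise.

If $\bar h$ is rejected, return the largest accepted threshold, or $0$ if there is none. If $\bar h$ is accepted, go to Stage 2.

**Stage 2.** For $x\in[1-\bar h,\bar h]$, set
$$\hat\phi_z(x)=\frac1{|I(\bar h)|}\sum_{i\in I(\bar h)}\frac{\mathbf 1\{Z_i=z,\ d_ix_i^z=\lceil d_ix\rceil\}}{\mathbb P(Z_i=z,\ d_ix_i^z=\lceil d_ix\rceil)}\,Y_i .$$
Extend $\hat\phi_z$ to the right by the line through its values at $\bar h-\rho$ and $\bar h$. Extend it to the left by the line through its values at $1-\bar h$ and $1-\bar h+\rho$. Define endpoint slopes and imputed outcomes by
$$\hat\gamma_z=\frac{|\hat\phi_z(\bar h)-\hat\phi_z(\bar h-\rho)|}{\rho},\qquad \hat y_i^z=Y_i-\hat\phi_{Z_i}(x_i^{Z_i})+\hat\phi_z(1).$$
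Return a minimizer over $H\cap[\bar h,1]$ of
$$\hat M(h)=\Big(\sum_z\hat\gamma_zg_z(h)\Big)^2+\frac1{n^2}\sum_z\sum_{i\sim j}\mathbb E[w_i^z(h)w_j^z(h)]\,\hat y_i^z\hat y_j^z .$$

We call the output of the two-stage rule $\hat h$.

## 4 Theoretical Results

**Assumption 1 (Positive outcomes).** For some $a\in(0,1)$, we have $a\le y_i^z(x)\le1$ for all $i$, $z$ and $x\in[0,1]$.

The upper bound fixes the scale. The lower bound ensures that rare exposures do produce a large variance.

**Assumption 2 (Smooth monotone dose-response).** The functions $\psi(0,\cdot)$ and $\psi(1,\cdot)$ are differentiable, and are both nondecreasing or both nonincreasing. Put $\gamma_z=|\phi_z'(1)|$ and $\gamma=\gamma_0+\gamma_1$. For some $L\ge1$, both derivatives are $L\gamma$-Lipschitz.

For example, take $\psi(z,e)=\beta z+\theta f(e)$, where $f$ is any monotone $C^2$ function with a nonzero slope at $0$ or at $1$. Then $L$ depends on $f$ alone, and $\theta$ may vanish or vary with $n$. The rule does not use $a$, $L$ or $\gamma$.

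**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are constants $\rho_0,C>0$ such that, for every graph and every $K\ge D$ with $\rho\le\rho_0$,*
$$\mathbb P\left\{M(\hat h)>\Big(1+C\sqrt{\frac{\log K}{d}}\Big)M^*\right\}\le\delta_n:=\exp\left\{-K^2-\frac{\gamma^2}{K^8W(\bar h)}\right\}.$$

With $K=D$, the factor tends to one whenever $d/\log D\to\infty$. No relation between $n$ and the degrees is required, and no lower bound on the exposure probabilities. Exact recovery of the true optimum follows at once.

**Corollary 1.** *Under the conditions of Theorem 1, suppose $M(h)-M^*>C\rho M^*$ for all $h\in H\setminus\{h^*\}$. Then $\mathbb P(\hat h\ne h^*)\le\delta_n$.*

In Proposition 2, for instance, the rule returns $1-1/d$ with probability at least $1-e^{-d^2}$ for large $d$.

For failure probability $e^{-t}$, we may take $K=\max(D,t)$. The next theorem shows that the resulting rate cannot be improved.

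**Theorem 2.** *There are constants $\rho_1,c>0$ with the following property. Let $d\ge3$, $t\ge2$ and $K=\max(d,t)$, and suppose $\rho\le\rho_1$. Consider any selection rule $\tilde h$, possibly randomized.*

1. *Let $n\ge d^2t$. Let the graph be a disjoint union of complete bipartite graphs $K_{d,d}$ or, if $t\ge d$, any $d$-regular graph. For some outcomes satisfying Assumptions 1 and 2, with $\psi$ linear,*
$$\mathbb P\left\{M(\tilde h)>\Big(1+c\sqrt{\frac{\log K}{d}}\Big)M^*\right\}>e^{-t}.$$
2. *Let $p=1/2$, $t=d^2$ and $n\ge t2^d$. On any $d$-regular graph, some outcomes satisfying Assumption 1, with $\psi$ monotone, have $\mathbb P\{M(\tilde h)>2M^*\}>e^{-t}$.*

Part 2 shows that Theorem 1 fails for every rule if Assumption 2 is weakened to bounded variation, the condition used in [1].

The quantity $M(\hat h)$ evaluates the selected threshold on a fresh randomization. To control the error on the same data, we randomize the rule. Draw $U$ uniformly from $[1,2]$. In Stage 2, independently of $U$, draw $\hat h\in H\cap[\bar h,1]$ with probability proportional to $\hat M(h)^{-\sqrt d}$. If some $\hat M(h)\le0$, return $\bar h$.

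**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $K=D$, and $\eta=(\log D)/\sqrt d$ is at most a small constant. The randomized rule satisfies*
$$\mathbb E(\hat\tau_{\hat h}-\tau)^2\le(1+C\eta)M^*.$$
*If also $d\ge C\log n$, the factor improves to $1+C\sqrt{\log D/d}$.*

All proofs are in Appendix A.

## 5 Discussion

Large degrees make unbiased estimation expensive, but they make threshold selection nearly free. The remaining cost arises when interference is too weak to detect, yet strong enough for an oracle to move the threshold about $\sqrt{\log K/d}$ above $r$.

We have not optimized the constants or the powers of $K$. The rule is conservative, and we make no claim about its performance at moderate degrees. Theorems 1–3 concern unit-level randomization, and cluster designs with unbounded degrees remain open. We also do not know whether the extra factor $\sqrt{\log D}$ in Theorem 3 is necessary.

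## References

1. V. Thiyageswaran, T. McCormick, J. Brennan. Data-adaptive exposure thresholds for the Horvitz-Thompson estimator of the Average Treatment Effect in experiments with network interference. arXiv:2405.15887. Conference version: Data-adaptive exposure thresholds under network interference, NeurIPS 2025.
2. P. Aronow, C. Samii. Estimating average causal effects under general interference. *Ann. Appl. Stat.*, 2017.
3. J. Ugander, B. Karrer, L. Backstrom, J. Kleinberg. Graph cluster randomization. KDD 2013.
4. D. Eckles, B. Karrer, J. Ugander. Design and analysis of experiments in networks. *J. Causal Inference*, 2017.
5. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
6. Y. Su, P. Srinath, A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. ICML 2020.
7. A. Belloni, F. Fang, A. Volfovsky. Neighborhood adaptive estimators for causal inference under network interference. arXiv:2212.03683.
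8. L. Brown, M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
9. T. Armstrong, P. Kline, L. Sun. Adapting to misspecification. *Econometrica*, 2025.
10. A. Sullivan, D. Mukherjee, A. Ghassami. Debiased causal effect estimation under network interference. arXiv:2612.46823.
11. V. Kandiros, C. Harshaw, F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909.
12. A. Delarue, I. Lobel. Minimax-optimal static estimators under interference. arXiv:2611.02048.
13. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
14. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures Algorithms*, 2015.
15. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
16. T. Zrnic, M. Jordan. Post-selection inference via algorithmic stability. *Ann. Statist.*, 2023.

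## A Appendix

In A.1–A.5, $\rho$ is sufficiently small. Hence $d$ and $K$ are large, $1/K\le1/d\le\rho^2$, and $\rho/2\le1-\bar h\le\rho$. The functions $W$ and $\sigma$ are nondecreasing, and $W\ge4/n$. We write $\bar\sigma=\sigma(\bar h)$.

### A.1 Bias and variance across thresholds

**Lemma 1.** *Let $B\sim\mathrm{Bin}(m,s)$ with $m\ge d$ and $s\in\{p_0,p_1\}$. Put $X=B/m$, $S(h)=\mathbb P(X\ge h)$ and $\mu(h)=\mathbb E[X\mid X\ge h]$.*

*(a) If $y\ge0$, $h'\ge s+y$ and $h'+1/d\le h\le1$, then $S(h')\ge e^{dy(h-h')/4}S(h)$.*

*(b) If $h'\le h$, then $0\le\mu(h)-\mu(h')\le h-h'+1/d$.*

*(c) If $h\ge s$ and $k=\lceil mh\rceil$, then $\frac12(1-k/m)\le1-\mu(h)\le1-k/m$ and $\mathbb P(B=k)\ge S(h)/(m+1)$.*

*Proof.* Let $P_k=\mathbb P(B=k)$. For $ms\le k<m$,
$$\frac{P_k}{P_{k+1}}=1+\frac{k+1-s-ms}{(m-k)s}\ge1+\frac km-s .$$
So $P_k$ is nonincreasing for $k\ge ms$, which gives (c).

Summing the inequality gives $\mathbb P(B\ge k)\ge(1+y)\mathbb P(B\ge k+1)$ for $k/m\ge s+y$. Apply this at least $\lfloor m(h-h')\rfloor\ge d(h-h')/2$ times and use $1+y\ge e^{y/2}$. This gives (a).

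The ratio $P_{k+1}/P_k$ decreases over the whole range of $k$. Hence the law of $B-k$ given $B\ge k$ decreases with $k$ in likelihood ratio order, and its mean is nonincreasing. This gives the upper bound in (b), and the lower bound is immediate. ∎

**Lemma 2.** *We have $\gamma\le C$. The function $b$ is nonincreasing and at most $2$. Moreover:*

*(a) $b(h)\le C\gamma(1-h)$, and $b(h)\ge c\gamma(1-h)$ if $1-h\ge2/d$. In particular, $G(\bar h)\ge c\gamma$.*

*(b) $b(h')-b(h)\le C\gamma(h-h'+1/d)$ for $h'\le h$.*

*(c) $G(h)\le C\gamma\rho$ for $h\le r+16\rho$.*

*Proof.* By monotonicity, all contributions to the bias have the same sign. Thus
$$b(h)=\frac1n\sum_{i,z}\mathbb E\big[\,|\phi_z(1)-\phi_z(x_i^z)|\ \big|\ x_i^z\ge h\big].\tag{1}$$
Each integrand is nonincreasing, at most one, and $(1+L)\gamma$-Lipschitz. The conditional laws increase stochastically with $h$. These facts and Lemma 1(b) give the monotonicity, the bound $b\le2$, the upper bound in (a), and (b).

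Choose $z$ with $\gamma_z\ge\gamma/2$. Then $|\phi_z'|\ge\gamma/4$ on $[1-1/(4L),1]$, so
$$|\phi_z(1)-\phi_z(x)|\ge\gamma(1-x)/(16L)\quad\text{on }[0,1].$$
Taking $x=0$ gives $\gamma\le16L$. If $h\ge p_z$ and $1-h\ge2/d$, Lemma 1(c) gives $1-\mu(h)\ge(1-h)/4$. If $h<p_z$, then $1-\mu(h)\ge1-\mu(p_z)\ge r/4$. This proves the lower bound in (a). It follows that $G(\bar h)\ge c\gamma-C\gamma\rho$.

For (c), Chebyshev's inequality gives $S(s-\rho)\ge3/4$. Hence $\mu(s-\rho)-s\le\frac43\mathbb E|X-s|\le\rho$. By Lemma 1(b), $\mu(h)-\mu(0)\le C\rho$ for $h\le s+16\rho$. Now use the Lipschitz bound and stochastic ordering in (1). ∎

Define
$$Q(h)=\frac1{n^2}\sum_z\sum_{i\sim j}\mathbb E[w_i^z(h)w_j^z(h)Y_iY_j].$$

**Lemma 3.** *(a) $v\le(D+1)W$, $Q\ge a^2W$ and $|v-Q|\le4D^2/n$.*

*(b) If $h\in H$ and $h\ge r+16\rho$, there is $h^-\in H$ with*
$$0\le h-h^-\le C\rho\max(1-h,\rho),\qquad W(h^-)\le2K^{-16}W(h).$$
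*For such $h$, we have $v(h)=(1+O(K^{-14}))Q(h)\ge cW(h)\ge cK^{16}/n$.*

*(c) For all $h$, $\sqrt{v(0)}\le\sqrt{v(h)}+C\gamma\rho$ and $\sqrt{v(h)}\ge(c-C\gamma)/\sqrt n$.*

*Proof.* (a) Expand each $w_iY_i$ in the orthonormal basis $\prod_{j\in J}(Z_j-p)/\sqrt{p_0p_1}$. A nonempty $J$ lies in at most $D+1$ closed neighborhoods. Cauchy–Schwarz therefore gives
$$v\le(D+1)n^{-2}\sum_i\mathrm{Var}(w_iY_i)\le(D+1)W.$$
All terms of $Q$ are nonnegative, and the diagonal contributes at least $a^2W$.

By Harris's inequality, an increasing event and a decreasing event of independent variables are nonpositively correlated. Hence $\mathbb E[w_i^1w_j^0]\le1$. Also $|\mathbb E[w_iY_i]|\le1$. So each pair $i\sim j$ contributes at most $3/n^2$ to $|v-Q|$. All other pairs are independent.

(b) Let $S_i$ be the tail in Lemma 1 with $m=d_i$ and $s=r$. Then $1/(rS_i)\le\omega_i\le2/(rS_i)$. Apply Lemma 1(a) as follows.

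- If $h<3/4$, take $h-h^-=y=8\rho$.
- If $h\ge3/4$, take $h-h^-=512\rho^2$ and $y=1/8$.

In both cases $S_i(h^-)\ge K^{16}S_i(h)$. Round $h^-$ up to $H$. The last claim follows from $W(h^-)\ge4/n$ and (a).

(c) Put $\kappa_i=\sum_zy_i^z(p_z)/p_z$ and $T=n^{-1}\sum_i\kappa_i(Z_i-p)$. Then $c\le\kappa_i\le C$, so $\|T\|_2\asymp n^{-1/2}$. Replacing each $y_i^z(x_i^z)$ by $y_i^z(p_z)$ turns $\hat\tau_0$ into $T$ plus a constant. By Minkowski's inequality,
$$\sqrt{v(0)}\le\|T\|_2+C\gamma/\sqrt d .$$

Let $N_i$ be the set of neighbors of $i$. Let $\mathbb E_{i,z}$ denote expectation over $x=x_i^z$ given $x\ge h$. Exchangeability of the neighbors gives
$$\mathrm{Cov}(\hat\tau_h,T)=\frac1{n^2}\sum_{i,z}\Big\{\kappa_i(1-p_z)\,\mathbb E_{i,z}[y_i^z(x)]+\sum_{j\in N_i}\kappa_j\,\mathbb E_{i,z}[(x-p_z)y_i^z(x)]\Big\}.\tag{2}$$
The first terms total at least $\|T\|_2^2-C\gamma/n$.

The last expectation in (2) is nonnegative if $h\ge p_z$. If $h<p_z$, the conditioning event has probability at least $1/4$, by the central limit theorem. The expectation is then at least
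$$y_i^z(p_z)\,\mathbb E_{i,z}[x-p_z]-C\gamma\,\mathbb E_{i,z}[(x-p_z)^2]\ge-C\gamma/d_i .$$
Thus $\mathrm{Cov}(\hat\tau_h,T)\ge\|T\|_2^2-C\gamma/n$. Cauchy–Schwarz gives $\sqrt{v(h)}\ge\|T\|_2-C\gamma/\sqrt n$. Both claims follow, since $n>d$. ∎

### A.2 Bias and variance estimation errors

**Lemma 4.** *Let $T_i$ depend only on the treatments in the closed neighborhood of $i$, with $|T_i|\le R$ and $\mathbb E|T_i|\le4$. For $0<u\le4$,*
$$\mathbb P\Big\{\Big|\sum_i(T_i-\mathbb ET_i)\Big|>nu\Big\}\le2\exp\Big\{-\frac{nu^2}{16(D+1)R}\Big\}.$$

*Proof.* We use Finner's inequality [13]. If the $F_i\ge0$ are functions of independent variables, and each variable enters at most $k$ of them, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^k)^{1/k}$.

Take $k=D+1$ and $F_i=e^{\lambda(T_i-\mathbb ET_i)}$, with $2k|\lambda|R\le1$. We have $\mathrm{Var}(T_i)\le4R$, and $e^x\le1+x+x^2$ for $|x|\le1$. So the product is at most $\exp(4kRn\lambda^2)$. Apply Markov's inequality with $\lambda=\pm u/(8kR)$. ∎

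Let $\mathcal E$ be the event on which both of the following hold.

- For every $h\in H\cap[0,\bar h]$ with $\sigma(h)\le1$, we have $|\hat G(h)-\mathbb E\hat G(h)|\le(\sigma(h)+\gamma)/K^2$.
- If $\bar\sigma\le1$, then $|\hat\phi_z(x)-\mathbb E\hat\phi_z(x)|\le2(\bar\sigma+\gamma)/K^2$ for both $z$ and all $x\in[1-\bar h,\bar h]$.

**Lemma 5.** *We have $\mathbb P(\mathcal E^c)\le\delta_n$. On $\mathcal E$, for every $U\in[1,2]$ and $h\in H\cap[0,\bar h]$:*
$$\sigma(h)\le1\ \Longrightarrow\ \big||\hat G(h)|-G(h)\big|\le C(\sigma(h)+\gamma)/K,\tag{3}$$
$$h\text{ accepted}\ \Longrightarrow\ \sigma(h)\le C_1\gamma\ \text{ and }\ v(h)\le C\gamma^2K^{-9},\tag{4}$$
$$h\text{ rejected}\ \Longrightarrow\ G(h)\le3\sigma(h)+C\gamma/K.\tag{5}$$

*Proof.* By Markov's inequality, $I(h)$ omits at most $n/K\le n/2$ units. The summands of $\hat G(h)$ are bounded by $KnW(h)$ and have absolute mean at most $4$.

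In $\hat\phi_z(x)$, the index $\lceil d_ix\rceil$ lies between $d_i-\lceil d_i\bar h\rceil$ and $\lceil d_i\bar h\rceil$. The binomial law is unimodal, so its mass on this range is smallest at an endpoint. By Lemma 1(c), applied to both arms, each denominator is at least $r/((D+1)\omega_i(\bar h))$. The summands are therefore bounded by $CK^2nW(\bar h)$ and have absolute mean at most $1$.

By Lemma 4, each condition in $\mathcal E$ fails with probability at most
$$2\exp\{-c(\sigma+\gamma)^2/(K^7W)\}\le2\exp\{-cK^3(1+\gamma^2/\bar\sigma^2)\}.$$
There are at most $3|H|\le3K^2$ distinct conditions. As $K$ is large, a union bound gives $\exp\{-K^2(1+\gamma^2/\bar\sigma^2)\}=\delta_n$.

Without trimming, $|\mathbb E\hat G(h)|$ would equal $G(h)$. Each omitted unit changes it by at most $C\gamma/n$, which proves (3). Then (4) follows from (3), $G\le C\gamma$ and $v\le2K^{-9}\sigma^2$. For (5), use (3) if $\sigma(h)\le1$, and use $G\le2$ otherwise. ∎

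**Lemma 6.** *Suppose $\bar\sigma\le\min(1,C_1\gamma)$. There is a nonrandom $\tilde M$ such that, on $\mathcal E$ and uniformly over $H\cap[\bar h,1]$,*
$$\hat M=(1+O(\rho^2))\tilde M,\qquad \tilde M=(1+O(\rho))M.$$
*Moreover, $\min_{h\ge\bar h}M(h)\le(1+C\rho)M^*$.*

*Proof.* Let $\bar\epsilon$ be the average of $\epsilon_i$ over $I(\bar h)$. On $[1-\bar h,\bar h]$, we have $\mathbb E\hat\phi_z=\phi_z+\bar\epsilon+O(\gamma/d)$. On $\mathcal E$, the stochastic error there is $O(\gamma/K^2)$. Linear extension multiplies these errors by at most three and adds a Taylor remainder $O(\gamma\rho^2)$. Thus $\hat\phi_z=\phi_z+\bar\epsilon+O(\gamma\rho^2)$ on $[0,1]$. The term $\bar\epsilon$ cancels in $\hat y_i^z$, so Assumption 1 gives
$$\hat y_i^z=(1+O(\rho^2))\,y_i^z(1).$$

Define $\tilde\gamma_z$ like $\hat\gamma_z$, with $\mathbb E\hat\phi_z$ in place of $\hat\phi_z$. Then $|\hat\gamma_z-\tilde\gamma_z|\le C\gamma\rho^3$ and $|\tilde\gamma_z-\gamma_z|\le C\gamma\rho$. Define $\tilde M$ like $\hat M$, with $\tilde\gamma_z$ and $y_i^z(1)$ in place of $\hat\gamma_z$ and $\hat y_i^z$.

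We first compare the bias terms. For $h\ge\bar h$, Lemma 1(c) shows that $g_0$ and $g_1$ are within a factor of two. Hence $\sum_z\gamma_zg_z\ge\gamma(g_0+g_1)/3$. Taylor expansion in (1) gives
$$b=\sum_z\gamma_zg_z+O(\gamma\rho)(g_0+g_1).$$
So the bias terms have the stated relative errors.

In the variance terms, all coefficients are nonnegative. Also $Y_i=(1+O(\rho))y_i^z(1)$ whenever $w_i^z(h)\ne0$. The variance term of $\hat M$ is therefore $1+O(\rho^2)$ times that of $\tilde M$, which is $(1+O(\rho))Q$. Lemma 3(b) replaces $Q$ by $v$.

Finally, $v(\bar h)\le C\gamma^2K^{-9}$ and $b(\bar h)\ge c\gamma\rho$. Hence for every $h\le\bar h$,
$$M(\bar h)\le(1+C\rho)b(\bar h)^2\le(1+C\rho)M(h).\qquad∎$$

### A.3 Proof to Theorem 1 and Corollary 1

We show that $M(\hat h)\le(1+C\rho)M^*$ on $\mathcal E$. Both statements then follow from Lemma 5.

*Case 1: $\bar h$ is accepted.* By (4), Lemma 6 applies and gives the claim.

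*Case 2: $\bar h$ is rejected and $h^*<r+16\rho$.* Lemma 2 gives $b(h^*)\ge c\gamma$ and
$$b(\hat h)\le b(0)\le(1+C\rho)b(h^*).$$
If $\hat h$ is accepted, then $v(\hat h)\le C\rho M^*$ by (4). Otherwise $\hat h=0$. Squaring the first bound in Lemma 3(c) then gives $v(0)\le v(h^*)+C\rho M^*$. The claim follows in both situations.

*Case 3: $\bar h$ is rejected and $h^*\ge r+16\rho$.* Apply Lemma 3(b) at $h^*$ to obtain $h^-$ with
$$W(0)\le W(h^-)\le CK^{-16}M^*.$$
Then $v(0)\le CK^{-15}M^*$. Since $M^*\le b(0)^2+v(0)$, we get $0<M^*\le C\gamma^2$. Consequently $\sigma(h^-)\le C\gamma K^{-3}$.

If $h^-\ge\bar h$, then (5) would give $G(\bar h)\le C\gamma/K$, contradicting Lemma 2(a). So $h^-<\bar h$, and
$$1-h^*\ge\rho/2-C\rho\max(1-h^*,\rho).$$
This forces $1-h^*\ge\rho/4$. Lemma 2(a) and (b) now give
$$b(h^*)\ge c\gamma\max(1-h^*,\rho),\qquad b(h^-)\le(1+C\rho)b(h^*).$$

If $h^-$ is accepted, then $\hat h\ge h^-$ and $b(\hat h)\le b(h^-)$. If it is rejected, (5) gives $b(\hat h)\le b(0)\le b(h^-)+C\gamma/K$. Since $1/K\le\rho^2$, either way $b(\hat h)\le(1+C\rho)b(h^*)$.

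Finally, $v(\hat h)\le C\rho M^*$. This follows from (4) if $\hat h$ is accepted, and from the bound on $v(0)$ otherwise. ∎

### A.4 Proof to Theorem 2

**Two hypotheses.** Partition the units into $m$ classes whose members have identical neighborhoods. For the bipartite graphs, use the $m=n/d$ sides. Otherwise use $m=n$ singletons. Put $\theta^2=c_0dt/m$ for a small constant $c_0$. In both cases, $\theta^2\le c_0$ and $n\theta^2\ge c_0dK$.

Fix a density $\nu$ supported on the middle half of $[a,1]$, with $\sqrt\nu$ Lipschitz on $\mathbb R$. Give each class a common baseline $\alpha+\epsilon_i$, drawn independently from $\nu$. Let $\mathbb P_0$ be the law of the data when $\psi=0$, and $\mathbb P_1$ the law when $\psi(z,e)=\theta(e-p)$. For small $c_0$, every realization satisfies both assumptions.

For small $s$,
$$\int\sqrt{\nu(u)\nu(u-s)}\,du=1-\tfrac12\int\big(\sqrt{\nu(u)}-\sqrt{\nu(u-s)}\big)^2du\ge e^{-Cs^2}.$$
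Given the treatments, the $m$ class outcomes are independent. By Jensen's inequality, the Hellinger affinity $A$ of the two laws satisfies
$$A\ge\exp(-C\theta^2m/d)\ge e^{-t/8}$$
for small $c_0$. Le Cam's inequality gives, for every possibly randomized event $F$,
$$\mathbb P_0(F^c)+\mathbb P_1(F)\ge A^2/2>2e^{-t}.\tag{6}$$

Put $\Gamma(h)=\sum_z\mathbb E[x_i^z-p_z\mid x_i^z\ge h]\in[0,1]$. Take $F=\{\Gamma(\tilde h)\le C_2/d\}$.

**The rule fails on $F^c$ under $\mathbb P_0$.** Here $M=v$ and $v(0)=\|T\|_2^2\le C/n$. Identity (2) gives
$$\mathrm{Cov}(\hat\tau_h,T)\ge v(0)+cd\,\Gamma(h)/n.$$
Hence $\sqrt{v(h)/v(0)}\ge1+cd\,\Gamma(h)$. For large $C_2$, we have $M(\tilde h)>2M^*$ on $F^c$.

**The rule fails on $F$ under $\mathbb P_1$.** Here $b(h)=\theta(1-\Gamma(h))$, so $M(\tilde h)\ge\theta^2(1-C_2/d)^2$ on $F$. Let $h_1=r+c_1\rho$, so that $\Gamma(h_1)\ge c_1\rho$. For $B\sim\mathrm{Bin}(d,r)$, Stirling's formula gives
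$$\mathbb P(B=k)\ge cd^{-1/2}\exp\{-Cd(k/d-r)^2\}.$$
Sum this over $\lceil\sqrt d\rceil$ consecutive values starting at $\lceil dh_1\rceil$. For small $c_1$, we get $\mathbb P(B\ge dh_1)\ge cK^{-1/4}$. By Lemma 3(a),
$$v(h_1)\le CdK^{1/4}/n\le C\theta^2K^{-3/4}\le C\theta^2\rho^{3/2}.$$
Thus $M^*\le\theta^2(1-c_1\rho)$. As $1/d\le\rho^2$, it follows that $M(\tilde h)>(1+c\rho)M^*$ on $F$.

By (6), one of the two failure probabilities exceeds $e^{-t}$. It is an average over baselines, so it exceeds $e^{-t}$ for some fixed baselines. This proves part 1.

**Part 2.** Use singleton classes and the alternative $\psi(z,e)=\theta\mathbf 1\{e=1\}$, with $\theta^2=c_0t2^d/n\le c_0$. The expected sum of squared shifts is $c_0t$, so (6) still holds. The analysis under $\mathbb P_0$ is unchanged.

If $\Gamma(h)\le C_2/d$, then $\mathbb P(e_i=1\mid e_i\ge h)\le\mathbb E[e_i\mid e_i\ge h]\le2/3$. So under $\mathbb P_1$, we have $M(\tilde h)\ge\theta^2/9$ on $F$. On the other hand,
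$$M^*\le v(1)\le(d+1)2^{d+2}/n\le C\theta^2/d.$$
Since $d$ is large, $M(\tilde h)>2M^*$ on $F$, and we conclude as before. ∎

### A.5 Proof to Theorem 3

Write $\xi_h=\hat\tau_h-\mathbb E\hat\tau_h$ and $\ell_h=(\hat\tau_h-\tau)^2$. Note that $\rho\le\eta$.

**Outside $\mathcal E$.** We have $M^*\ge c/n$. This follows from Lemma 3(b) if $h^*\ge r+16\rho$, and otherwise from $b(h^*)\ge c\gamma$ and Lemma 3(c).

All weights are at most $r^{-D-1}$. Changing one treatment therefore changes $\xi_h$ by at most $e^{CD}/n$. The bounded differences inequality gives $(\mathbb E\xi_h^4)^{1/2}\le e^{CD}/n$. The bound on the weights also gives $\delta_n\le\exp(-D^2-n\gamma^2e^{-CD})$. By Cauchy–Schwarz,
$$\mathbb E[\ell_{\hat h}\mathbf 1_{\mathcal E^c}]\le C\gamma^2\delta_n+\frac{2|H|e^{CD}\sqrt{\delta_n}}n\le\frac{e^{C'D-D^2/2}}n\le C\rho M^*.$$

**Stage 1 on $\mathcal E$.** Suppose Stage 1 returns a threshold for some assignment in $\mathcal E$ and some $U$. Cases 2 and 3 of A.3 show that $M^*\ge c\gamma^2\rho^2$. They also show that $M(\hat h)\le(1+C\rho)M^*$ for every such output.

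Let $H'=\{h\in H:\sigma(h)\le C_1\gamma\}$. If $H'$ is empty, the output is $0$ by (4), and we put $\Lambda_1=\ell_0$. Otherwise $H'$ contains $0$ and all accepted thresholds, and we put
$$\Lambda_1=\Big(\sqrt{(1+C\rho)M^*}+\max_{h\in H'}|\xi_h|\Big)^2 .$$
Here $\mathbb E\max_{H'}\xi_h^2\le\sum_{H'}v(h)\le C\gamma^2K^{-7}\le C\rho^2M^*$. In both cases $\Lambda_1$ bounds the Stage 1 loss on $\mathcal E$, does not depend on $U$, and satisfies $\mathbb E\Lambda_1\le(1+C\rho)M^*$.

**Stage 2 on $\mathcal E$.** Suppose Stage 2 is reached for some assignment in $\mathcal E$. Then Lemma 6 applies. Put $\lambda=\sqrt d$. Let $q_h$ be the nonrandom probabilities proportional to $\tilde M(h)^{-\lambda}$ on $H\cap[\bar h,1]$.

Since $\lambda\rho^2=\eta$, the sampling probabilities on $\mathcal E$ are at most $e^{C\eta}q_h$. The conditional Stage 2 loss is thus at most $\Lambda_2=e^{C\eta}\sum_hq_h\ell_h$. Hölder's inequality gives
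$$\sum_hq_h\tilde M(h)=\frac{\sum_h\tilde M(h)^{1-\lambda}}{\sum_h\tilde M(h)^{-\lambda}}\le|H|^{1/\lambda}\min_h\tilde M(h)\le e^{2\eta}\min_h\tilde M(h).$$
By Lemma 6, $\mathbb E\Lambda_2\le(1+C\eta)M^*$.

**Combining the stages.** If $\bar\sigma>1$, Stage 2 is never reached, and the risk is at most $(1+C\rho)M^*$. This happens when $d\ge C\log n$, because Hoeffding's inequality gives $W(\bar h)\ge e^{cd}/n$.

Now let $\bar\sigma\le1$. Given the data, the probability $\Theta$ of reaching Stage 2 is $|\hat G(\bar h)|/\bar\sigma-1$, clipped to $[0,1]$. Define the nonrandom $\vartheta$ in the same way from $G(\bar h)$, and recall that $G(\bar h)\ge c\gamma$.

- If $\bar\sigma\le G(\bar h)/4$, then (3) gives $\Theta=\vartheta=1$ on $\mathcal E$.
- Otherwise $\bar\sigma\ge c\gamma$, and (3) gives $|\Theta-\vartheta|\le C/K$ on $\mathcal E$.

Set $\Lambda_k=0$ if Stage $k$ never produces the output on $\mathcal E$. Then
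$$\mathbb E[\ell_{\hat h}\mathbf 1_{\mathcal E}]\le(1-\vartheta+C/K)\,\mathbb E\Lambda_1+(\vartheta+C/K)\,\mathbb E\Lambda_2\le(1+C\eta)M^*.\qquad∎$$

### A.6 Proofs to Propositions 1 and 2

*Proof to Proposition 1.* Each unit depends on boundedly many independent coins, and each coin affects boundedly many units. So $|H|$ is bounded, all nonzero marginal and pairwise exposure probabilities are bounded below, and only $O(n)$ pairs of units are dependent. Independent pairs contribute nothing to $v$ or $\hat v_{\rm AS}$. Hence $v(h)$ and $|\hat v_{\rm AS}(h)|$ are always at most $C/n$. In particular, $M_{\rm lin}(1)=v(1)\le C/n$, which proves part 1.

For part 2, we may assume that $n\Delta_n$ is large, so that $h_{\rm lin}=1$. Suppose AdaThresh selects $h\ne1$. Since $\hat g(1)=0$, we have $(\hat\gamma_{\rm lin}\hat g(h))^2\le C/n$. But $(\gamma_{\rm lin}\mathbb E\hat g(h))^2\ge\Delta_n-C/n$. Therefore
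$$|\hat\gamma_{\rm lin}\hat g(h)-\gamma_{\rm lin}\mathbb E\hat g(h)|\ge\sqrt{\Delta_n}/2.$$

The product $\hat\gamma_{\rm lin}\hat g(h)$ is a function of boundedly many sample averages. By the Gram condition, it is Lipschitz near their means. Since $\Delta_n\le C$, one of these averages must deviate from its mean by at least $c\sqrt{\Delta_n}$. Each coin changes each average by at most $C/n$. The bounded differences inequality and a union bound give $Ce^{-cn\Delta_n}$. ∎

*Proof to Proposition 2.* Here $W(1)=2^{d+2}/n\asymp d^{-5/2}$ and $W(1-1/d)=W(1)/(d+1)$. At $h=1$, all members of a clique have the same weights, so $Q(1)\ge a^2(d+1)W(1)$. Lemma 3(a) gives $M(1)\ge cd^{-3/2}$ and $v(1-1/d)=O(d^{-5/2})$.

By (1), $b(1-k/d)=(2|\theta|+o(1))k/d$ for $k=1,2$. Hence $M(1-1/d)=(4\theta^2+o(1))/d^2$. Since $b$ is nonincreasing, every smaller threshold in $H$ has MSE at least $(16\theta^2-o(1))/d^2$. ∎
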